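# A SHORT PROOF OF THE GREEDY THEOREM FOR ORDERED SUBMODULAR COST GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle and Kern proved that a dual greedy algorithm solves the linear programs given by nonnegative weights and a normalized, weakly increasing submodular function on the antichains of a finite order. A short, self-contained proof is presented. The primal vector is built so as to be feasible, and a single identity shows that its slack is submodular. The results on the core follow in a few lines. For rooted forests, the intersection theorem is proved without bounds on the variables. A four-element example shows that it can fail when bounds are allowed, as they are in the 1997 version of their paper.

*1991 Mathematics Subject Classification.* 90C27, 90D12.

*Key words and phrases.* Antichain, core, greedy algorithm, order, submodular, tight set.

## 1. Introduction

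Why does the greedy algorithm of Edmonds [1970] survive the passage from subsets to antichains? Faigle and Kern [1996] showed that it does on rooted forests. The main theorem of Faigle and Kern [1997] (Theorem 2.1, with its Corollary 2.1) covers every finite order, provided the normalized submodular function is *weakly increasing*. It says that the vector determined by a linear extension is feasible, and their results on integrality and on the core rest on it. Their proof contracts a minimal element, checks case by case that the hypotheses are inherited, and applies induction.

Later work has placed the theorem in wider settings. Krüger [2000] characterized the functions for which the algorithm works by submodularity with respect to a modified meet (see also Ando [2002]). Kashiwabara and Okamoto [2003] extended this characterization to convex geometries. Fujishige [2000] identified the polyhedra as submodular flow polyhedra. For rooted forests, Ando [2003] transformed them into ordinary submodular polyhedra by Möbius inversion.

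In Section 2 we prove the theorem in full, with no contraction, modified meet or auxiliary lemma. We raise the coordinates one after another as far as the constraints permit, so that feasibility is automatic, and then show that the result is the greedy vector. The device of raising coordinates and taking unions of tight sets is classical and goes back to Edmonds [1970]. Our contribution is the observation that it applies here unchanged. The weight of the maximal elements of an ideal is a modular function minus a combination of coverage functions, and weak increase gives the coefficients the right sign.

The remaining sections draw consequences. Section 3 treats integrality and corrects the intersection theorem for rooted forests. Sections 4 and 5 concern the core. Statement numbers attributed to Faigle and Kern refer to the version of 30 September 1997, and we make no claim about the wording of the journal version.

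## 2. A Primal Proof for the Greedy Algorithm

Let $P=(E,\le)$ be an order on $n$ elements and $\mathcal A$ the family of all its antichains. For $S\subseteq E$, we write $S^+$ for the set of maximal elements of $S$, $id(S)$ for the ideal (down-set) generated by $S$, and $\chi_S$ for its incidence vector. We put $x(S)=\sum_{e\in S}x_e$. The maps $I\mapsto I^+$ and $A\mapsto id(A)$ are inverse bijections between ideals and antichains.

Let $N(e)$ be the set of upper neighbors (covers) of $e$, and call $e$ *branching* if $|N(e)|\ge2$. An order without branching elements is a *rooted forest*.

All functions $f:\mathcal A\to\mathbb R$ are assumed *normalized*, *i.e.*, $f(\emptyset)=0$. Such a function is *submodular* if

$$f((I\cup J)^+)+f((I\cap J)^+)\le f(I^+)+f(J^+)\qquad\text{for all ideals } I,J.$$

It is *weakly increasing* if $f(A\setminus e)\le f(A)$ whenever $e$ is a branching element of the antichain $A$. A vector $x\in\mathbb R^E$ is *feasible* if $x(A)\le f(A)$ for all $A\in\mathcal A$.

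A linear extension $\pi=e_1\dots e_n$ of $P$ determines the ideals $E_i=\{e_1,\dots,e_i\}$. Since $e_i\in E_i^+\subseteq E_i$, the equations

$$x(E_i^+)=f(E_i^+)\qquad(i=1,\dots,n)$$

form a triangular system with unit diagonal. Its unique solution is the *greedy vector* $x^\pi$.

**Theorem 2.1** (Faigle and Kern). *If $f$ is submodular and weakly increasing, then $x^\pi$ is feasible for every linear extension $\pi$ of $P$.*

*Proof:* For $i=1,\dots,n$ in turn, set

$$x_{e_i}:=\min\{f(A)-x(A\setminus e_i)\mid A\in\mathcal A,\ e_i\in A\subseteq E_i\},\tag{1}$$

and let $A_i$ attain the minimum. Every nonempty antichain occurs in (1) at the step of its last element. So $x$ is feasible, and $x(A_i)=f(A_i)$. It remains to show that $x=x^\pi$.

If $e_i$ is branching, then feasibility and weak increase give

$$x_{e_i}=f(A_i)-x(A_i\setminus e_i)\ \ge\ f(A_i)-f(A_i\setminus e_i)\ \ge\ 0.\tag{2}$$

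The non-maximal elements of an ideal $I$ are exactly the elements of $E$ with an upper neighbor in $I$. Hence the slack of $x$ is

$$s(I):=f(I^+)-x(I^+)=f(I^+)-x(I)+\sum_{e\in E}x_e\min\{1,|I\cap N(e)|\}.\tag{3}$$

Every term on the right is submodular in $I$. Indeed, $\min\{1,|I\cap N(e)|\}$ is submodular, and it is modular unless $e$ is branching, in which case $x_e\ge0$ by (2).

Thus $s$ is submodular and nonnegative, so $0\le s(I\cup J)\le s(I)+s(J)$ for all ideals $I,J$. In particular, the zeros of $s$ are closed under union. Each $id(A_j)$ is a zero, and $e_j\in id(A_j)\subseteq E_j$. Therefore

$$E_i=id(A_1)\cup\dots\cup id(A_i)$$

is a zero for every $i$, which means $x=x^\pi$. ◇

Given $c\in\mathbb R^E$, consider the program LP and its dual DLP:

$$\max\{c^Tx\mid x\text{ feasible}\},\qquad \min\Big\{\sum_{A\in\mathcal A}f(A)y_A\ \Big|\ \sum_{A\in\mathcal A}y_A\chi_A=c,\ y\ge0\Big\}.$$

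If $c$ has a negative component, then LP is unbounded and DLP is infeasible. For $c\ge0$, Faigle and Kern use the following procedure.

**Greedy Algorithm:** Start with $X=E$, $w=c$ and $y=0$. For $i=n,\dots,1$:

1. choose $e_i\in X^+$ with $w_{e_i}$ minimal;
2. set $y_{X^+}\leftarrow w_{e_i}$ and then $w\leftarrow w-y_{X^+}\chi_{X^+}$;
3. remove $e_i$ from $X$.

Then $\pi=e_1\dots e_n$ is a linear extension, and $X=E_i$ at the start of step $i$. We abbreviate $y_i=y_{E_i^+}$.

**Corollary 2.1** (Faigle and Kern). *If $f$ is submodular and weakly increasing and $c\ge0$, then $x^\pi$ is optimal for LP and $y$ is optimal for DLP.*

*Proof:* Step $i$ makes $w_{e_i}$ zero, and later steps leave this component alone. Hence

$$c=\sum_i y_i\chi_{E_i^+}.\tag{4}$$

The choice of $e_i$ keeps $w$ nonnegative, so $y\ge0$. By (4), $c^Tx^\pi=\sum_i y_if(E_i^+)$. Since $x^\pi$ is feasible, weak duality proves both claims. ◇

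**Remark.** The shortest earlier route to Theorem 2.1 known to us passes through Krüger's modified meet

$$A\sqcap B=(id(A)\cap id(B))^+\cap(A\cup B).$$

We recall its outline for comparison. One first checks, by cases on the position of an element, that $\chi_A+\chi_B=\chi_{(A\cup B)^+}+\chi_{A\sqcap B}$. One then shows that the elements of the ordinary meet missing from $A\sqcap B$ are branching, and deletes them one at a time to obtain submodularity for $\sqcap$. Finally, one uncrosses an antichain with the sets $E_i^+$ in an induction.

That route yields a more general theorem. For Theorem 2.1, however, the sign condition (2) and the identity (3) make the second meet and both of its lemmas unnecessary. What remains is the classical argument for polymatroids. The case of (2) for a minimal element appears in Faigle and Kern's proof of their Lemma 2.1. For rooted forests, (3) amounts to the change of variables of Ando [2003]. ◇

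## 3. Integrality and Intersection on Rooted Forests

A linear system is *totally dual integral* if the dual of maximizing $c^Tx$ over it has an integral optimal solution whenever $c$ is integral and the optimum is finite. If the system also has integral data, every finite maximum is attained by an integral vector (Edmonds and Giles [1977]).

We use one standard fact (see Schrijver [1986], Chapter 19). A $(0,1)$-matrix with consecutive ones in each row is totally unimodular, and it remains so when unit columns or their negatives are adjoined. For such a matrix $M$ and integral $b$, every finite linear optimum over $\{v\ge0\mid Mv=b\}$ is attained by an integral vector.

The first result, including its deduction from Corollary 2.1, is due to Faigle and Kern. Infinite bounds are allowed and stand for absent constraints.

**Theorem 3.1.** *If $f$ is submodular and weakly increasing, then the system $x(A)\le f(A)$ $(A\in\mathcal A)$, $l\le x\le u$ is totally dual integral.*

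*Proof:* Take an optimal dual solution, and let $y$ be its part indexed by $\mathcal A$. Replace $y$ by the greedy solution for the nonnegative weights $\sum_Ay_A\chi_A$. By Corollary 2.1, the dual solution remains optimal. We may thus discard all antichain columns except $E_1^+,\dots,E_n^+$.

An element belongs to $E_i^+$ from its own appearance in $\pi$ until an element above it appears. So these columns have consecutive ones in each row. The bounds contribute only unit columns and their negatives. ◇

**Theorem 3.2.** *If $P$ is a rooted forest and $f,g$ are submodular, then the system $x(A)\le\min\{f(A),g(A)\}$ $(A\in\mathcal A)$, with no further bounds on $x$, is totally dual integral.*

*Proof:* The dual is equivalent to minimizing $\sum_A(f(A)y_A+g(A)z_A)$ subject to

$$\sum_A(y_A+z_A)\chi_A=c,\qquad y,z\ge0.$$

Both functions are vacuously weakly increasing. Applying the replacement above to $y$ and $z$ separately, we may restrict $y$ to the sets $E_i^+$ of one linear extension and $z$ to the corresponding sets $F_j^+$ of another.

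We now change coordinates, following Ando [2003]. The map $(Tv)_e=\sum_{a\ge e}v_a$ is integral, and it is invertible because it is triangular with unit diagonal. In a rooted forest the elements $a\ge e$ form a chain, so $T\chi_{I^+}=\chi_I$ for every ideal $I$. The dual equations are therefore equivalent to

$$\sum_i y_i\chi_{E_i}+\sum_j z_j\chi_{F_j}=Tc.$$

In the column order $E_1,\dots,E_n,F_n,\dots,F_1$, the ones in each row are consecutive. ◇

Theorem 3.2 of Faigle and Kern [1997] also admits bounds $l\le x\le u$. In that form the statement is false.

**Example.** Let $E=\{a,b,b',d\}$, with $b<b'$ as the only strict relation. This is a rooted forest. Writing $[\,\cdot\,]$ for the truth value of a condition, put

$$f(A)=[A\ne\emptyset]+[d\in A,\ b'\notin A],\qquad g(A)=[A\ne\emptyset]+[a\in A].$$

The elements $a,b',d$ are maximal in $P$, so the same formulas hold with $id(A)$ in place of $A$ on the right. Each summand is a coverage function or the cut function of a single arc. Hence $f$ and $g$ are submodular. Their minimum is $2$ on $\{a,d\}$ and $\{a,b,d\}$, and $1$ on all other nonempty antichains.

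Maximize $x_a+x_b+x_d$ subject to $x(A)\le\min\{f(A),g(A)\}$ and $0\le x\le1$. Adding the constraints for $\{a,b\}$, $\{a,b',d\}$ and $\{b,d\}$ gives

$$2(x_a+x_b+x_d)+x_{b'}\le3.$$

The vector with $x_a=x_b=x_d=\frac12$ and $x_{b'}=0$ satisfies all constraints, so the optimum is $\frac32$. As the data are integral, neither the program nor its dual has an integral optimal solution.

The error lies in their Lemma 3.1, whose proof assumes that row operations preserve total unimodularity. Here the three antichains above form two chains, yet their incidence matrix has determinant $\pm2$ on the rows $a,b,d$. ◇

## 4. Optimization over the Core

Let $P$ again be arbitrary, and let $f$ be submodular and weakly increasing. The set $core(f)$ consists of the feasible vectors that maximize $x(E)$. Partition $E$ into the antichains

$$P_0=E^+,\qquad P_j=\big(E\setminus(P_0\cup\dots\cup P_{j-1})\big)^+\quad(j\ge1).$$

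The *Modified Greedy Algorithm* of Faigle and Kern accepts any $c\in\mathbb R^E$. It differs from the algorithm of Section 2 only in the choice of $e_i$. It minimizes $w$ over $X\cap P_j$, where $j$ is the least index for which this set is nonempty. Note that $X\cap P_j\subseteq X^+$, so the output $\pi$ is again a linear extension.

**Theorem 4.1** (Faigle and Kern). *Let $f$ be submodular and weakly increasing, and let $c\in\mathbb R^E$. If $\pi$ is produced by the Modified Greedy Algorithm, then $x^\pi$ maximizes $c^Tx$ over $core(f)$.*

*Proof:* If $e_i$ is the first element removed from $P_j$, then $E_i^+=P_j$. So $x^\pi(P_j)=f(P_j)$ for all $j$. Every feasible $x$ satisfies $x(E)\le\sum_jf(P_j)$, and $x^\pi$ is feasible by Theorem 2.1. Thus

$$x^\pi\in core(f)=\{x\text{ feasible}\mid x(P_j)=f(P_j)\text{ for all }j\}.\tag{5}$$

Equation (4) holds as before. If $e_i$ is not the first element removed from its block, then $y_i\ge0$, because the preceding step subtracted the minimum of $w$ on the remaining part of that block. So $y_i$ can be negative only when $E_i^+$ is a block. By (5), every $x\in core(f)$ therefore satisfies

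$$c^Tx=\sum_iy_i\,x(E_i^+)\le\sum_iy_i\,f(E_i^+)=c^Tx^\pi.$$

◇

## 5. An Application to Cost Games

Regard $E$ as a set of players. The cost $\bar f(S)$ of a coalition $S$ is the least total $f$-value of a partition of $S$ into antichains. The core of this game is

$$Core(\bar f)=\{x\in\mathbb R^E\mid x(E)=\bar f(E),\ x(S)\le\bar f(S)\text{ for all }S\subseteq E\}.$$

**Corollary 5.1** (Faigle and Kern). *If $f$ is submodular and weakly increasing, then $Core(\bar f)=core(f)\ne\emptyset$.*

*Proof:* Summing over partitions shows that a feasible $x$ satisfies $x(S)\le\bar f(S)$ for all $S$. Conversely, these inequalities imply feasibility, since $\bar f\le f$ on $\mathcal A$. By (5), the maximum of $x(E)$ over feasible vectors is $\sum_jf(P_j)$. This value is at most $\bar f(E)$ by the first observation, and at least $\bar f(E)$ because the $P_j$ partition $E$. Both cores thus consist of the feasible vectors that attain it. ◇

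## References

[1] K. Ando [2002]: *K-submodular functions and convexity of their Lovász extension.* Discrete Applied Mathematics 122, 1–12.

[2] K. Ando [2003]: *Möbius functions of rooted forests and Faigle–Kern's dual greedy polyhedra.* IEICE Transactions on Fundamentals E86-A, 995–999.

[3] J. Edmonds [1970]: *Submodular functions, matroids, and certain polyhedra.* In: *Combinatorial Structures and their Applications* (R. Guy *et al.*, eds.), Gordon and Breach, 69–87.

[4] J. Edmonds and R. Giles [1977]: *A min-max relation for submodular functions on graphs.* Annals of Discrete Mathematics 1, 185–204.

[5] U. Faigle and W. Kern [1996]: *Submodular linear programs on forests.* Mathematical Programming 72, 195–206.

[6] U. Faigle and W. Kern [1997]: *On the core of ordered submodular cost games.* Manuscript of 30 September 1997. Journal version: Mathematical Programming 87 (2000), 483–499.

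[7] S. Fujishige [2000]: *A note on Faigle and Kern's dual greedy polyhedra.* Mathematical Programming 88, 217–220.

[8] K. Kashiwabara and Y. Okamoto [2003]: *A greedy algorithm for convex geometries.* Discrete Applied Mathematics 131, 449–465.

[9] U. Krüger [2000]: *Structural aspects of ordered polymatroids.* Discrete Applied Mathematics 99, 125–148.

[10] A. Schrijver [1986]: *Theory of Linear and Integer Programming.* Wiley, Chichester.
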